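# A Short Pathwise Stability Analysis of Federated Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen, Gu and Deng (NeurIPS 2023) bounded the on-average model stability, and hence the generalization error, of federated zeroth-order optimization (FedZO) for Lipschitz and smooth non-convex losses. This paper gives a deterministic proof of their theorem in a few lines. For fixed search directions, the finite-difference estimator is itself a bounded Lipschitz map, so it never has to be compared with the gradient. The resulting bound is smaller than the original, holds for every realization and all step sizes, and does not involve the smoothing radius. One more scalar recursion proves their non-Lipschitz stability theorem without its Polyak–Łojasiewicz (PL) and tail conditions. Both bounds remain valid under arbitrary data-independent delays.

## 1 Introduction

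In federated zeroth-order optimization, several clients train a shared model using only the values of their loss functions. Fang et al. [2] proposed FedZO and studied its convergence. Chen, Chen, Gu and Deng [1] studied its generalization through the on-average model stability of Lei and Ying [3]. We take their central result, the stability bound [1, Theorem 2] with its consequence [1, Corollary 1], as the main theorem to be reproved.

Stability proofs for stochastic gradient methods descend from the growth recursion of Hardt, Recht and Singer [4]. Nikolakakis et al. [5] adapted it to zeroth-order stochastic search (ZoSS) by writing each update as a gradient step plus an error. They control the error by a second-order Taylor expansion and moment estimates for the random directions. The proof in [1] follows this route and adds an analysis of client and minibatch sampling. Liu et al. [6] treat further estimators and algorithms. Zeng and Lei [7] and Zeng, Lei and Ying [8] impose Lipschitz-type conditions on the estimator and its bias, and [8] obtains a stability bound free of the smoothing radius. These last two works use surrogate losses and concern convex and convex-concave problems, respectively.

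Our proof omits the comparison with a gradient step. We combine an elementary Lipschitz property of finite differences with a counting idea of Nikolakakis, Karbasi and Kalogerias [9]. They observed, for first-order methods, that each use of a sample affects just one of the neighboring datasets. The recursion and the counting are therefore borrowed. Our contribution is to show that they apply directly to the FedZO update, with the following results.

- *A short proof of the main theorem.* Theorem 2 and Corollary 1 imply their counterparts in [1], with smaller constants. The entire stability proof is Lemma 1 and Appendix B.3.
- *Non-Lipschitz losses and delays.* Theorem 3 implies [1, Theorem 3] without any optimization analysis. Theorem 4 implies [1, Theorem 5], after a necessary correction to one constant when the number of directions is large.

We do not reprove the separate optimization rates in [1, Theorems 4 and 6]. Proposition 2 shows that they fail as stated.

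## 2 Preliminaries

There are $N$ clients. Client $i$ has a loss $f_i(\cdot;z):\mathbb R^d\to\mathbb R$ and a dataset $S_i=(z_{i1},\dots,z_{in})$ drawn from a distribution $\mathcal D_i$ on $\mathcal Z_i$. All samples are independent, and $S=(S_1,\dots,S_N)$. The population and empirical risks are

$$F(w)=\frac1N\sum_{i}\mathbb E_{z\sim\mathcal D_i}f_i(w;z),\qquad F_S(w)=\frac1N\sum_iF_{S_i}(w),\qquad F_{S_i}(w)=\frac1n\sum_jf_i(w;z_{ij}).$$

Expected risks are assumed finite. For a function $\phi$, a radius $\mu>0$ and directions $V=(v_1,\dots,v_{b_2})$, the estimator of [1] is

$$\tilde\nabla_V\phi(w)=\frac1{b_2}\sum_{m=1}^{b_2}\frac{\phi(w+\mu v_m)-\phi(w)}{\mu}\,v_m .$$

It is linear in $\phi$. The directions are uniform on the unit ball.

**Remark 1.** The "$d$-dimensional uniform distribution" of [1] is specified in its Lemma 4 by $\mathbb E\|v\|^p=d/(d+p)$. These are the moments for the unit ball. Our upper bounds use only $\|v_m\|\le1$, except for Proposition 1, which covers other laws and scalings.

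For a sample index $k=(i,j)$, write $\ell_k=f_i(\cdot;z_{ij})$. FedZO starts from a fixed point $w^1$. In round $t$, it selects $M$ clients uniformly. Each selected client draws directions $V$ and $b_1$ uniform indices of its own samples. These choices are independent of the data, and they form a list $Q_t$ of $b_1M$ *queries* $(k,V)$, with repetitions allowed. Writing $\operatorname{avg}$ for the arithmetic mean over a list, the update [1, Eq. (3)] is

$$w^{t+1}=w^t-\eta_t\operatorname*{avg}_{(k,V)\in Q_t}\tilde\nabla_V\ell_k(w^t),\qquad \eta_t\ge0. \tag{1}$$

**Definition 1** ([1, 3]). Let $S^{(k)}$ be $S$ with $z_{ij}$ replaced by an independent copy $\bar z_{ij}$, and put $\bar\ell_k=f_i(\cdot;\bar z_{ij})$. Let $w^{t,k}$ be the iterates on $S^{(k)}$ under the same queries. Define

$$D_t=\sum_k\|w^t-w^{t,k}\|,\qquad \epsilon_T=\frac{\mathbb E D_T}{nN}.$$

The number $\epsilon_T$ is the *on-average model stability* of the output $w^T$.

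## 3 Generalization of FedZO from Pathwise Stability

**Assumption 1.** For all $i$ and $z\in\mathcal Z_i$:

(a) $f_i(\cdot;z)$ is $L$-Lipschitz;

(b) $f_i(\cdot;z)$ is $\beta$-smooth, meaning that its gradient is $\beta$-Lipschitz, where $\beta>0$.

**Assumption 2** (Sub-Weibull noise). There are $\theta>1/2$ and $K>0$ such that, for every $i$, $w$ and $S_i\in\mathcal Z_i^n$,

$$\frac1n\sum_{j=1}^n\exp\Big[\big(\|\nabla f_i(w;z_{ij})-\nabla F_{S_i}(w)\|/K\big)^{1/\theta}\Big]\le2 .$$

This is how we read [1, Assumption 2], which quantifies over all local datasets. It is vacuous for $n=1$. We use it only to pass from stability to generalization for non-Lipschitz losses.

**Theorem 1.**

*(a) Under Assumption 1(a), $|\mathbb E[F(w^T)-F_S(w^T)]|\le L\epsilon_T$.*

*(b) Under Assumption 2 with $n\ge2$, $|\mathbb E[F(w^T)-F_S(w^T)]|\le(4\theta)^\theta K\epsilon_T$.*

Part (a) is standard [3], and both parts use the usual exchange of samples [10]. Part (b) drops the additive term $2\mathbb E F_S(w^T)$ of [1, Theorem 1(b)].

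Throughout, $T\ge2$ and

$$h_T=\sum_{t<T}\eta_t,\qquad P_T=\prod_{t<T}(1+\beta\eta_t),\qquad B_T(a)=(e(T-1))^{a\eta_1}\,\eta_1\log(e(T-1)),$$

with $h_1=0$ and $P_1=1$. If $\eta_t=\eta_1/t$, then $h_T\le\eta_1\log(e(T-1))$. The inequalities $1+x\le e^x$ and $e^x-1\le xe^x$ then give

$$\max\Big\{\frac{P_T-1}{\beta},\ h_TP_T\Big\}\le h_Te^{\beta h_T}\le B_T(\beta). \tag{2}$$

### 3.1 FedZO with Lipschitz Losses

The main theorem of [1] states that, under Assumption 1 with $\eta_t=\eta_1/t$ and $\eta_1\le(2a_1)^{-1}$,

$$\epsilon_T\le a_2B_T(a_1),\qquad a_1=\Big(1+\sqrt{d/b_2}\Big)\beta,\qquad a_2=\frac{2L}{nN}\Big(1+\sqrt{d/b_2}\Big)+\mu\beta . \tag{3}$$

**Theorem 2.** *Under Assumption 1, for all step sizes and every realization of the data and queries,*

$$D_T\le\frac{2L}{\beta}(P_T-1).$$

*In particular, $\epsilon_T\le\frac{2L}{nN}B_T(\beta)$ when $\eta_t=\eta_1/t$.*

Since $2L/(nN)\le a_2$ and $\beta\le a_1$, this proves (3) for every choice of the parameters. Theorem 1(a) turns it into a generalization bound.

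**Corollary 1.** *Under Assumption 1 with $\eta_t=\eta_1/t$,*

$$|\mathbb E[F(w^T)-F_S(w^T)]|\le\frac{2L^2}{\beta nN}\Big((e(T-1))^{\beta\eta_1}-1\Big).$$

For $\eta_1\le(2a_1)^{-1}$ this is $\mathcal O(L^2T^{1/2}/(nN))$. The bound in [1, Corollary 1] is $\mathcal O(L(L/(nN)+\mu)T^{1/2}\log T)$. Table 1 compares the proofs.

Table 1: Steps used in addition to the growth recursion.

| Result | Steps |
|---|---|
| ZoSS [5] | Comparison with SGD; Hessian remainder; variance and third moment of the directions; cases for the sampled index |
| FedZO [1, Thm. 2] | The same analytic steps; cases for client selection; binomial reformulation of minibatches |
| **Theorem 2** | **The estimator is bounded and Lipschitz; sum over neighboring datasets** |
| FedZO [1, Thms. 3, 5] | The steps of [1, Thm. 2]; descent analysis under the PL condition; expansion of delayed iterates |
| **Theorems 3, 4** | **The steps of Theorem 2; a recursion for the distance from $w^1$; monotonicity** |

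The absence of $\mu$ from Theorem 2 relies on the normalization in [1]. The form of (3) does not, as the next statement shows. Its proof uses the linearization of [5], and no other result here depends on it.

**Proposition 1.** *Let Assumption 1 hold and $\eta_t=\eta_1/t$. Replace $\tilde\nabla_V$ in (1) by $c\tilde\nabla_V$, where $c>0$, and draw fresh i.i.d. directions from any law. Put $H=\frac c{b_2}\sum_mv_mv_m^\top$. If $\mathbb E\|Hu\|\le\kappa\|u\|$ for all $u$ and $c\,\mathbb E\|v_1\|^3\le\rho$, with $\kappa,\rho>0$, then*

$$\epsilon_T\le\Big(\frac{2\kappa L}{nN}+\rho\mu\beta\Big)B_T(\kappa\beta).$$

The values $\kappa=1+\sqrt{d/b_2}$ and $\rho=1$ used in [1] give exactly (3). The estimator of [2] has $c=d$ and directions uniform on the unit sphere. For it, one can take $\kappa=\sqrt{1+(d-1)/b_2}$ and $\rho=d$.

### 3.2 FedZO without Lipschitz Continuity

Without Assumption 1(a), we use the size of the gradients at the starting point:

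$$G=\frac1N\sum_i\mathbb E_{z\sim\mathcal D_i}\|\nabla f_i(w^1;z)\|+\frac{\mu\beta}2 .$$

Stability bounds that depend on the initialization appear earlier in Kuzborskij and Lampert [11].

**Theorem 3.** *Under Assumption 1(b), for all step sizes,*

$$\epsilon_T\le\frac{2G}{nN}\,h_TP_T .$$

*If the losses are nonnegative, then $2G\le2\sqrt{2\beta F(w^1)}+\mu\beta$.*

For $\eta_t=\eta_1/t$, the bound of [1, Theorem 3] is $a_4B_T(a_1)$, where

$$a_4=\frac{2\sqrt\tau}{nN}\Big(1+\sqrt{d/b_2}\Big)+\mu\beta .$$

The quantity $\tau$ is defined in [1, Appendix B.4] as $2\beta\,\mathbb E F_S(w^1)=2\beta F(w^1)$ plus nonnegative terms of order $\mu^2\log T$. Losses are taken to be nonnegative there, through [1, Lemma 1]. Hence $2G/(nN)\le a_4$, and Theorem 3 with (2) gives that bound. Its PL condition, tail condition and restrictions on $\eta_1$ are not needed.

**Corollary 2.** *Under Assumptions 1(b) and 2, with $n\ge2$ and $\eta_t=\eta_1/t$,*

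$$|\mathbb E[F(w^T)-F_S(w^T)]|\le(4\theta)^\theta K\,\frac{2G}{nN}\,B_T(\beta).$$

## 4 Guarantees for Asynchronous FedZO

In the asynchronous update [1, Eq. (7)], each of the $N$ clients contributes $b_1$ queries per round. They may be evaluated at earlier global iterates:

$$w^{t+1}=w^t-\eta_t\operatorname*{avg}_{(k,V,s)\in Q_t}\tilde\nabla_V\ell_k(w^s),\qquad 1\le s\le t. \tag{4}$$

A query may be reused in later rounds. The whole schedule, including the times $s$, is independent of the data and shared by the neighboring runs. For the stability of first-order asynchronous methods, see [12, 13].

**Theorem 4.** *Theorems 2 and 3 and Corollaries 1 and 2 hold unchanged for (4), however large the delays.*

The bound printed in [1, Theorem 5] is

$$a_5B_T(2\beta)+4a_6\eta_1^2(e(T-1))^{2\beta\eta_1},\qquad a_5=\mu\beta+\frac{4\sqrt{d/b_2}\,\sqrt\tau}{nN}. \tag{5}$$

Here $a_6=\big(\mu\beta^2+2\beta(1+\sqrt{d/b_2})\sqrt\tau\big)\big(\frac{n+b_1-1}{b_1nN}+2t_0\big)$, and $t_0$ is the maximum delay.

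If $b_2\le4d$, then $2G/(nN)\le a_5$, so Theorem 4 gives (5) even without its second term. For larger $b_2$, it gives (5) with $4\sqrt{d/b_2}$ replaced by $2$. The following example shows that some correction is necessary, and also refutes the optimization rates.

**Proposition 2.** *Let $d=N=1$, $f_1(w;z)=(w-z)^2/2$ with $z$ uniform on $\{-1,1\}$, and $w^1=1$. Take $b_2\ge2$, no delays, and $\eta_t=\eta_1/t$ with $0<\eta_1\le1/12$. The hypotheses of [1, Theorems 3–6] hold, and for every $\mu>0$,*

$$\epsilon_T\ge\frac{\eta_1}{3n},\qquad \mathbb E\big[F_S(w^T)-\min F_S\big]\ge\frac1{2T}.$$

At $T=3$, the expression (5) divided by $\eta_1$ tends to zero as $\mu,\eta_1,1/b_2\to0$. This is incompatible with the first inequality. For the same reason, the abbreviation $\tau=\mathcal O(\mu^2\log T)$ in [1] cannot be read uniformly as $\mu\to0$. With $\mu=1/T$, the second inequality contradicts the rate $\mathcal O(T^{-2}+\mu^2)$ of [1, Theorems 4 and 6].

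## 5 Conclusion

The stability of FedZO can be proved without estimating how well its estimator approximates a gradient. It suffices that the estimator inherits the Lipschitz and smoothness constants of the loss. This reduces the main theorem of [1] to one deterministic recursion, which also handles non-Lipschitz losses and delays.

# Appendix

## A. Notations

| Symbol | Meaning |
|---|---|
| $k,r$ | sample indices, each ranging over the $nN$ pairs $(i,j)$ |
| $\ell_k,\bar\ell_k$ | losses of sample $k$ and of its replacement |
| $w^t,w^{t,r}$ | iterates on $S$ and on $S^{(r)}$ |
| $Q_t$ | list of queries in round $t$ |
| $D_t$ | sum of the distances from $w^t$ to all $w^{t,r}$ |
| $h_t,P_t$ | $\sum_{s<t}\eta_s$ and $\prod_{s<t}(1+\beta\eta_s)$ |

## B. Proofs of Main Results

### B.1. Lemma

**Lemma 1.** *Fix directions $V$ of norm at most one.*

*(a) If $\phi$ is $\Lambda$-Lipschitz, then $\|\tilde\nabla_V\phi(w)\|\le\Lambda$.*

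*(b) If $\phi$ is $\beta$-smooth, then $\|\tilde\nabla_V\phi(w)-\tilde\nabla_V\phi(u)\|\le\beta\|w-u\|$.*

**Proof.** (a) Every difference quotient in $\tilde\nabla_V\phi(w)$ has absolute value at most $\Lambda$.

(b) The function $\psi(x)=\phi(w+x)-\phi(u+x)$ has gradient of norm at most $\beta\|w-u\|$ everywhere. Apply (a) to $\tilde\nabla_V\psi(0)=\tilde\nabla_V\phi(w)-\tilde\nabla_V\phi(u)$. $\square$

### B.2. Proof of Theorem 1

Put $\phi_k=\bar\ell_k-\ell_k$. The replacement samples are independent of $w^T$. Exchanging sample $k$ with its replacement preserves the joint law, turns $w^T$ into $w^{T,k}$, and changes the sign of $\phi_k$. Therefore

$$\mathbb E[F(w^T)-F_S(w^T)]=\frac1{nN}\sum_k\mathbb E\,\phi_k(w^T)=\frac1{2nN}\sum_k\mathbb E\big[\phi_k(w^T)-\phi_k(w^{T,k})\big].$$

If every $\phi_k$ is $2\sigma$-Lipschitz, the absolute value is at most $\sigma\epsilon_T$. Part (a) is the case $\sigma=L$.

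For (b), fix $i$, $w$ and $z,\bar z\in\mathcal Z_i$, and let $\Delta=\|\nabla f_i(w;z)-\nabla f_i(w;\bar z)\|$. Form a local dataset from $\lfloor n/2\rfloor$ copies of $z$ and $\lceil n/2\rceil$ copies of $\bar z$. The copies of $z$ make up a fraction $p\in[1/3,1/2]$, and each has gradient noise of norm $(1-p)\Delta\ge\Delta/2$. Assumption 2 gives

$$\tfrac13\exp\big[(\Delta/(2K))^{1/\theta}\big]\le2.$$

Thus $\Delta\le2K(\log6)^\theta\le2K(4\theta)^\theta$, and we may take $\sigma=(4\theta)^\theta K$. $\square$

### B.3. Proof of Theorem 2

Fix a query $(k,V)\in Q_t$. The run on $S^{(r)}$ answers it with the loss $\ell_k^r$, which equals $\bar\ell_k$ if $r=k$ and $\ell_k$ otherwise. By Lemma 1(b) applied to $\ell_k^r$,

$$\|\tilde\nabla_V\ell_k(w^t)-\tilde\nabla_V\ell_k^r(w^{t,r})\|\le\beta\|w^t-w^{t,r}\|+\mathbf 1_{\{r=k\}}\|\tilde\nabla_V(\ell_k-\bar\ell_k)(w^t)\| .$$

Subtract the updates (1) for $S$ and $S^{(r)}$, and sum the norms over $r$. Exactly one $r$ equals $k$, so

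$$D_{t+1}\le D_t+\eta_t\operatorname*{avg}_{(k,V)\in Q_t}\Big(\beta D_t+\|\tilde\nabla_V(\ell_k-\bar\ell_k)(w^t)\|\Big). \tag{6}$$

By Lemma 1(a), the last norm is at most $2L$. Hence

$$D_{t+1}+\frac{2L}\beta\le(1+\beta\eta_t)\Big(D_t+\frac{2L}\beta\Big).$$

Since $D_1=0$, we get $D_T\le\frac{2L}\beta(P_T-1)$. The bound on $\epsilon_T$ follows from (2). $\square$

**Proof of Corollary 1.** Combine Theorems 1(a) and 2 with $P_T\le(e(T-1))^{\beta\eta_1}$. $\square$

### B.4. Proof of Theorem 3

We may assume $G<\infty$. Smoothness bounds each difference quotient of $\ell_k$ at $w^1$, in absolute value, by $\|\nabla\ell_k(w^1)\|+\mu\beta/2$. With Lemma 1(b), this gives

$$\|\tilde\nabla_V\ell_k(w)\|\le\|\nabla\ell_k(w^1)\|+\frac{\mu\beta}2+\beta\|w-w^1\|\qquad\text{for all }w. \tag{7}$$

Put $g_t=G+\beta\,\mathbb E\|w^t-w^1\|$. The queries are independent of the data, and each client has expected weight $1/N$ in $Q_t$. So (7) yields

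$$\mathbb E\operatorname*{avg}_{Q_t}\|\tilde\nabla_V\ell_k(w^t)\|\le g_t,$$

and the same holds for $\bar\ell_k$. Insert these bounds into (1) and into (6), whose derivation used only smoothness:

$$g_{t+1}\le(1+\beta\eta_t)g_t,\qquad \mathbb ED_{t+1}\le(1+\beta\eta_t)\,\mathbb ED_t+2\eta_tg_t .$$

The first recursion gives $g_t\le GP_t$. The second then gives $\mathbb ED_{t+1}/P_{t+1}\le\mathbb ED_t/P_t+2G\eta_t$. Summing over $t$ yields $\mathbb ED_T\le2Gh_TP_T$.

Finally, a nonnegative $\beta$-smooth function $\phi$ satisfies the standard inequality

$$0\le\phi\big(w-\nabla\phi(w)/\beta\big)\le\phi(w)-\|\nabla\phi(w)\|^2/(2\beta).$$

By Jensen's inequality, $G\le\sqrt{2\beta F(w^1)}+\mu\beta/2$. $\square$

**Proof of Corollary 2.** Combine Theorems 1(b) and 3 with (2). $\square$

### B.5. Proof of Theorem 4

Condition on the schedule. Applying the argument for (6) at the time $s$ of each query gives

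$$D_{t+1}\le D_t+\eta_t\operatorname*{avg}_{(k,V,s)\in Q_t}\Big(\beta D_s+\|\tilde\nabla_V(\ell_k-\bar\ell_k)(w^s)\|\Big).$$

Under Assumption 1, the running maximum $D_t^*=\max_{s\le t}D_s$ therefore satisfies $D^*_{t+1}\le(1+\beta\eta_t)D_t^*+2L\eta_t$. This is the recursion solved in B.3.

Under Assumption 1(b) alone, put $g_t^*=\max_{s\le t}g_s$ and $\delta_t=\max_{s\le t}\mathbb ED_s$. Each client has weight $1/N$, so (7) gives $\mathbb E\operatorname{avg}_{Q_t}\|\tilde\nabla_V\ell_k(w^s)\|\le g_t^*$, and likewise for $\bar\ell_k$. Thus

$$g^*_{t+1}\le(1+\beta\eta_t)g_t^*,\qquad \delta_{t+1}\le(1+\beta\eta_t)\delta_t+2\eta_tg_t^* .$$

These are the recursions solved in B.4. The corollaries follow because the proof of Theorem 1 does not use the update rule. $\square$

### B.6. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** For $\beta$-smooth $\phi$,

$$\|c\tilde\nabla_V\phi(w)-H\nabla\phi(w)\|\le\frac{c\mu\beta}{2b_2}\sum_m\|v_m\|^3 .$$

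The directions are independent of the data, sample indices and current iterates. Averaging over them gives

$$\mathbb E_V\|c\tilde\nabla_V\ell_k(w^t)-c\tilde\nabla_V\ell_k^r(w^{t,r})\|\le\kappa\beta\|w^t-w^{t,r}\|+2\kappa L\,\mathbf 1_{\{r=k\}}+\rho\mu\beta .$$

Summing over $r$ as in B.3 gives $\epsilon_{t+1}\le(1+\kappa\beta\eta_t)\epsilon_t+\eta_t(2\kappa L/(nN)+\rho\mu\beta)$. Solve this in the same way, and apply (2) with $\kappa\beta$ in place of $\beta$.

For the unit sphere with $c=d$, we have $\mathbb E[d\,vv^\top]=I$ and $\mathbb E\|d\,vv^\top u\|^2=d\|u\|^2$. Independence gives $\mathbb E\|Hu\|^2=(1+(d-1)/b_2)\|u\|^2$, which justifies the stated value of $\kappa$. $\square$

**Proof of Proposition 2.** Let $\hat z$ be the sample mean. Then

$$F_S(w)-\min F_S=\tfrac12(w-\hat z)^2=\tfrac12|\nabla F_S(w)|^2 .$$

So $\beta=1$, and the PL condition holds with constant $\alpha=1$. The gradient noise is at most $2$, so Assumption 2 holds with $\theta=1$ and $K=3$. The step-size conditions of [1] are $\eta_1\le\frac{1-1/b_2}{4(1+1/b_2)}$ and $(1-1/b_2)\eta_1\le2$, and both hold.

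A direction $v$, uniform on $[-1,1]$, contributes $v^2(w-z)+\mu v^3/2$ to the estimator. This has mean $(w-z)/3$. Consequently,

$$\mathbb E[w^T\mid S]=p_T+(1-p_T)\hat z,\qquad p_T=\prod_{t<T}\Big(1-\frac{\eta_1}{3t}\Big).$$

Since $\mathbb E|z-\bar z|=1$, Jensen's inequality gives $\epsilon_T\ge(1-p_T)/n\ge\eta_1/(3n)$. Since $\mathbb E[w^T-\hat z]=p_T$, it also gives

$$\mathbb E[F_S(w^T)-\min F_S]\ge\frac{p_T^2}2\ge\frac12\prod_{t<T}\Big(1-\frac1{2t}\Big)\ge\frac12\prod_{t<T}\frac t{t+1}=\frac1{2T}.\qquad\square$$
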